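# Multi-Grid Observation of Controlled Diffusion Processes under Feedback Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-grid observation learns a controlled diffusion on several grids at once. A coarse transition lasts $m$ steps of the controller and is counted under the word of the $m$ controls applied. We determine what is learned from unlimited data when the controller reacts to the state. The diffusion lives on a torus, has a nondegenerate diffusion matrix $a$, and is controlled through its drift. The exploration policy $\pi$ is smooth and positive. For fixed $m$ the value functions converge under grid refinement to the solution of a modified Hamilton-Jacobi-Bellman (HJB-) equation, in which the control in position $j$ of a word carries the additional drift $j\,a\nabla\log\pi$. For generic $\pi$, discount $\beta$ and a cost $r$ depending only on the state, they collapse to the constant $\min r/\beta$ as $m\to\infty$, uniformly over all grid levels. In an example the learned control becomes the worst possible one.

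## 1 Introduction

Pareigis ([1], 1996) observes a Controlled Diffusion Process (CDP) on a hierarchy of grids. The controller acts at the finest sampling rate. Each coarser grid keeps one matrix of transition counts for every word of controls that fits into its own sampling interval. The convergence theorem in [1] concerns transitions under prescribed controls, while the algorithm leaves the controller unspecified.

What do the coarse grids learn if this controller uses feedback? The later letters of a word then depend on the noise inside the sampling interval. Minimizing over words therefore selects noise as well as controls. We answer the question for nondegenerate diffusions on a torus, smooth positive exploration policies, unlimited data, and cells that become small compared with the sampling time.

* For a fixed word length the error does not disappear under refinement. Theorem 3 gives the limit equation and a rate.
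* For generic policies, long words and state-dependent costs, the learned value function forgets both the dynamics and the initial state (Theorem 7). This holds in every dimension, already for two controls and arbitrarily weak feedback.

The bias caused by conditioning on a sequence of reactive decisions is known from Robins ([2], 1986). Rezende et al. ([3], 2020) exhibit it for multi-step models in reinforcement learning. The closest work is Li, Park, Levine ([4], 2025), where words are called action chunks. They bound the error by the total variation distance between logged and open-loop transitions times two horizon factors, and construct decision problems that attain their bounds. Our results identify the limiting error itself, and show a total failure for every diffusion in our class under a generic policy. Convergence results such as Bayraktar, Kara ([5], 2023) use one control per sampling interval, where the effect is absent.

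Section 2 fixes the setting. Section 3 treats words of fixed length. Section 4 describes the generic policies, and section 5 proves the collapse. Section 6 examines the learned control in an example.

## 2 Controlled Diffusion Processes and Exploration

On a flat torus $\Omega=(\mathbb R/\ell\mathbb Z)^n$ consider

$$d\xi=b(\xi,u)\,dt+\sigma(\xi)\,dw,\qquad u\in U=\{1,\dots,d\},\quad d\ge2. \tag{1}$$

The coefficients are smooth and $a=\sigma\sigma^T$ is positive definite. The cost $r(x,u)$ is Lipschitz in $x$ and is discounted at rate $\beta>0$. Paths are lifted to $\mathbb R^n$ when differences are taken. Put

$$\mathcal L^uf=\tfrac12\operatorname{tr}(aD^2f)+b(\cdot,u)\cdot\nabla f,\qquad H_uf=\mathcal L^uf+r(\cdot,u)-\beta f,\qquad \Gamma(f,g)=\nabla f\cdot a\nabla g.$$

The optimal value function $V$ is the unique $C^2$ solution of

$$\min_{u\in U}H_uV=0, \tag{2}$$

see Arapostathis, Borkar, Ghosh ([6], 2012, section 3.5). By Schauder estimates, $V\in C^{2,\alpha}$ for every $\alpha\in(0,1)$.

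An *exploration policy* consists of smooth functions $\pi_u>0$ with $\sum_u\pi_u=1$. At time $j\delta$ the controller draws $u_j$ with probabilities $\pi_u(s_j)$ and holds it for time $\delta$. Here $s_j=s(\xi(j\delta))$, where $s$ is measurable and $|s(x)-x|\le C_0\delta$ for a fixed $C_0$. Thus the controller may see the exact state or only its cell on the finest grid. We write $r^\pi$, $\mathcal L^\pi$, $H_\pi$ for the averages over $u$ with weights $\pi_u(x)$.

A *level* $(h,\tau,m)$ has cell size $h$ and sampling time $\tau=m\delta\le1$. The set of cell centers is $\Omega_h$, and $A(x)$ is the cell of $x$. Grid functions are extended as constants on cells. A *hierarchy* is a sequence $(h_l,\tau_l)$ with $\tau_l\to0$ and $h_l/\tau_l\to0$, as in [1]. If grid $k$ is the finest in use, grid $l$ has $m=\tau_l/\tau_k$.

For $g(t,x,u)$ Lipschitz in $(t,x)$ we shall need the averaging estimate

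$$\mathbb E\sup_{t\le\tau}\Big|\int_0^t\big[g(t',\xi(t'),u(t'))-g^\pi(t',\xi(t'))\big]dt'\Big|\le C\tau m^{-1/2}. \tag{3}$$

To prove it, replace $(t',\xi(t'))$ by $(j\delta,s_j)$ on the $j$-th step. This costs $C\tau\sqrt\delta\le C\tau m^{-1/2}$. What remains is an interpolated martingale with $m$ increments of size $O(\delta)$, and Doob's inequality applies.

## 3 A Model for CDP's Observed under Feedback

The chain $\xi(j\delta)$ has a transition density bounded away from zero. It is therefore uniformly ergodic, and its invariant law $\mu$ charges every cell. Write $\mathbb E_z$ for a start at the point $z$, and $\mathbb E^x$, $\mathbb P^x$ for a start with law $\mu(\cdot\mid A(x))$. The word and the cost of one sampling interval are

$$W=(u_0,\dots,u_{m-1}),\qquad \rho=\int_0^\tau e^{-\beta t}r(\xi(t),u(t))\,dt.$$

We count transitions as in [1], but without discarding long jumps. By the ergodic theorem, the normalized counts and the average costs converge almost surely to the following quantities.

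**Definition 1** *The process observed under feedback has, for $v\in U^m$ and $x,y\in\Omega_h$, the transition probabilities and costs*

$$P^v(x,y)=\mathbb P^x\{\xi(\tau)\in A(y)\mid W=v\},\qquad R^v(x)=\mathbb E^x[\rho\mid W=v].$$

*Its value function solves*

$$V_{h,\tau,m}=\min_{v\in U^m}\{R^v+e^{-\beta\tau}P^vV_{h,\tau,m}\}. \tag{4}$$

*For $1<\kappa<\infty$ the regularized value function $V^\kappa=V^\kappa_{h,\tau,m}$ solves*

$$V^\kappa(x)=\min_{\varphi:U^m\to[1,\kappa]}\frac{\mathbb E^x\big[\varphi(W)\big(\rho+e^{-\beta\tau}V^\kappa(\xi(\tau))\big)\big]}{\mathbb E^x\varphi(W)}. \tag{5}$$

Both right-hand sides are monotone contractions with factor $e^{-\beta\tau}$. The solutions are bounded by $\|r\|_\infty/\beta$, and $V_{h,\tau,m}\le V^\kappa$.

Equation (5) can change the probability of a word by at most a factor $\kappa$. If $Q$ is the action value of the random word, the minimum $e$ in (5) is characterized by $\mathbb E(Q-e)^+=\kappa\,\mathbb E(Q-e)^-$. So (5) is the expectile backup of Kostrikov, Nair, Levine ([7], 2022), applied to words.

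To test local consistency, fix $\alpha\in(0,1)$ and $f\in C^{2,\alpha}$, and put

$$Y=\rho+e^{-\beta\tau}f(\xi(\tau))-f(\xi(0)).$$

It will be essential that the next estimate is uniform in $m$.

**Lemma 2** *Let $\varphi:U^m\to[-1,1]$ satisfy $|\varphi(v)-\varphi(v')|\le\frac1m\#\{j:v_j\ne v_j'\}$. Put $y_j=z+\sigma(z)w(j\delta)$. Let $\hat W$ be a word whose letters $\hat u_j$ are, given $w$, independent with laws $\pi(y_j)$. Then, uniformly in $z$, $m$ and $\varphi$,*

$$\mathbb E_z[\varphi(W)Y]=\delta\sum_{j=0}^{m-1}\mathbb E\Big[\varphi(\hat W)\Big(H_{\hat u_j}f(z)+j\,\nabla\log\pi_{\hat u_j}(y_j)\cdot a(z)\nabla f(z)\Big)\Big]+O(\tau^{1+\alpha/2}). \tag{6}$$

*Proof.* Divide $[0,1)$ into consecutive intervals of lengths $\pi_1(y),\dots,\pi_d(y)$, and let $\mathsf u(y,\zeta)$ be the index of the one containing $\zeta$. For uniform $\zeta$,

$$\mathbb P\{\mathsf u(y,\zeta)\neq\mathsf u(y',\zeta)\}\le C|y-y'|.$$

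Take independent uniform variables $\zeta_j$, independent of $w$, and couple three words $W,\hat W,\bar W$ by

$$u_j=\mathsf u(s_j,\zeta_j),\qquad \hat u_j=\mathsf u(y_j,\zeta_j),\qquad \bar u_j=\mathsf u(z,\zeta_j).$$

The usual moment estimates give $\|s_j-z\|_2\le C\sqrt\tau$ and $\|s_j-y_j\|_2\le C\tau$. Since $\zeta_j$ is independent of $(w,s_j)$,

$$\mathbb P\{u_j\ne\bar u_j\}\le C\sqrt\tau,\qquad \mathbb P\{u_j\ne\hat u_j\}\le C\tau,\qquad \mathbb E\big[1_{u_j\ne\hat u_j}|w(\tau)|\big]\le C\tau^{3/2}. \tag{7}$$

Itô's formula yields

$$Y=\delta\sum_jH_{u_j}f(z)+\nabla f(z)\cdot\sigma(z)w(\tau)+M+E,$$

where $\mathbb E|E|\le C\tau^{1+\alpha/2}$ and

$$M=\int_0^\tau\big[e^{-\beta t}(\sigma^T\nabla f)(\xi(t))-(\sigma^T\nabla f)(z)\big]\cdot dw.$$

The Burkholder inequality gives $\|M\|_q\le C_q\tau$ for all finite $q$.

Conditionally on all $\zeta_j$, the process $w$ is still a Brownian motion. Hence $\mathbb E[\varphi(\bar W)M]=0$, and by Hölder's inequality and (7),

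$$|\mathbb E[\varphi(W)M]|\le\max_j\mathbb P\{u_j\ne\bar u_j\}^\alpha\,\|M\|_{1/(1-\alpha)}\le C\tau^{1+\alpha/2}.$$

In the first two terms of $\mathbb E_z[\varphi(W)Y]$, (7) allows us to replace $W$ by $\hat W$ with error $O(\tau^{3/2})$.

Finally, $\mathbb E[\varphi(\hat W)\mid w]=\Phi(y_0,\dots,y_{m-1})$, where $\Phi=\sum_v\varphi(v)\prod_j\pi_{v_j}(y_j)$. Gaussian integration by parts gives

$$\mathbb E\big[\Phi\;\nabla f(z)\cdot\sigma(z)w(\tau)\big]=\sum_jj\delta\;\mathbb E[\nabla_{y_j}\Phi]\cdot a(z)\nabla f(z). \tag{8}$$

Since $\nabla_{y_j}\Phi=\mathbb E[\varphi(\hat W)\nabla\log\pi_{\hat u_j}(y_j)\mid w]$, this proves (6). ∎

Now fix $m$ and a word $v$, and define

$$G^vf=\frac1m\sum_{j=0}^{m-1}\big(H_{v_j}f+j\,\Gamma(\log\pi_{v_j},f)\big).$$

Apply the lemma to $\varphi=\frac1m1_{\{v\}}$. Using (7) and $\mathbb E|y_j-z|\le C\sqrt\tau$, we get

$$\mathbb E_z[1_{W=v}Y]=\tau\,\mathbb P_z\{W=v\}\,G^vf(z)+O(\tau^{1+\alpha/2}).$$

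Suppose $h\le\tau$. Average over $z\in A(x)$, divide by $\mathbb P^x\{W=v\}\ge(\min\pi)^m$, and move both endpoints to their cell centers. With constants that now depend on $m$,

$$R^v+e^{-\beta\tau}P^vf-f=\tau\,G^vf+O(\tau^{1+\alpha/2}+h)\quad\text{on }\Omega_h. \tag{9}$$

The equation $\min_vG^vf=0$ has the form (2) with control set $U^m$. It therefore has a unique solution $V_m\in C^{2,\alpha}$. The minimum can be taken letter by letter, and we obtain the following theorem.

**Theorem 3** *Let $V_m$ solve*

$$\frac1m\sum_{j=0}^{m-1}\min_{u\in U}\Big\{\mathcal L^uV_m+j\,a\nabla\log\pi_u\cdot\nabla V_m+r(\cdot,u)\Big\}=\beta V_m. \tag{10}$$

*For every $m$ and $\alpha\in(0,1)$ there is a constant $C$ such that*

$$\|V_{h,\tau,m}-V_m\|_\infty\le C\big(\tau^{\alpha/2}+h/\tau\big).$$

*Moreover, $V_m=V$ for all costs $r$ if and only if $m=1$ or $\pi$ does not depend on the state.*

*Proof.* For $h>\tau$ the bound is trivial. Otherwise (9) shows that $V_m$ satisfies (4) up to $O(\tau^{1+\alpha/2}+h)$. Dividing by $1-e^{-\beta\tau}$ gives the bound.

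If $m=1$ or $\pi$ is constant, (10) coincides with (2). Otherwise let $f=\pi_{u'}$ be a nonconstant component and choose $r(\cdot,u)=\beta f-\mathcal L^uf$. Then $H_uf=0$ for all $u$, so $V=f$. We have $\sum_u\pi_u\Gamma(\log\pi_u,f)=0$, and the term with $u=u'$ is positive wherever $\nabla f\ne0$. At such points $\min_u\Gamma(\log\pi_u,f)<0$, so $f$ does not solve (10). ∎

In the learned model, choosing a control thus pushes the state towards the places where the exploring controller prefers that control.

## 4 Generic Exploration Policies

The additional drift in (10) grows with $m$. For two controls, however, it acts along a single vector field, so Lie brackets give no further directions. We show that one generic gradient field, together with the noise, is nevertheless enough to flatten the value function.

Put $p=\pi_1$ and $X=a\nabla p$. As a differential operator, $Xf=\Gamma(p,f)$.

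**Definition 4** *The policy $\pi$ is called generic if the following hold.*

*(G1) All critical points of $p$ are nondegenerate. At each local maximum the $n$ eigenvalues of $aD^2p$ are linearly independent over $\mathbb Q$.*

*(G2) The functions $p,Xp,\dots,X^{2n}p$ separate the points of $\Omega$.*

Both conditions are preserved when $\pi_u$ is replaced by $(1-\varepsilon)/d+\varepsilon\pi_u$ with $0<\varepsilon\le1$. The feedback may therefore be arbitrarily weak. The argument for (G2) below is of the type used for generic observability by Aeyels ([8], 1981) and Takens ([9], 1981).

**Lemma 5** *For each $a$, the generic policies form a residual, hence dense, set in the $C^\infty$ topology.*

*Proof.* The map $\pi\mapsto p$ is continuous and open, so it suffices to consider $p$.

Morse functions with distinct critical values form an open dense set. Within it fix $q\in\mathbb Z^n\setminus\{0\}$, and require $q\cdot\lambda\ne0$ for the ordered eigenvalues $\lambda$ at each local maximum. This condition is open. It is dense, because small cut-off quadratic forms perturb the Hessians freely. Intersecting over $q$ gives (G1).

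The value $X^ip(x)$ depends only on the $i$-jet of $p$ at $x$. We have $Xp=\nabla p\cdot a\nabla p$, and for $i\ge2$

$$X^ip=2D^ip[X,\dots,X]+\text{terms with derivatives of order}<i.$$

By this triangular structure, $(p,Xp,\dots,X^{2n}p)$ is a submersion on the $2n$-jets with $\nabla p\ne0$. Consider the pairs of jets at distinct points for which these $2n+1$ values agree and the first jet is noncritical. They form a submanifold of codimension $2n+1$.

By the multijet transversality theorem (Golubitsky, Guillemin [10], 1973, Theorem II.4.13), for residually many $p$ the map sending a pair of distinct points to its pair of jets is transversal to this submanifold. Its domain has dimension $2n$, so it misses the submanifold. Two critical points are separated by $p$ itself. This gives (G2). ∎

Call a smooth function $f$ a *test* for $\bar V$ at $x$ if $\bar V-f$ has a local maximum at $x$.

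**Lemma 6** *Assume (G1). Let $\bar V$ be bounded and upper semicontinuous on $\Omega$. Suppose there is $K\ge0$ such that every test $f$ at any point $x$ satisfies*

$$Xf(x)=0,\qquad \mathcal L^\pi f(x)\ge-K. \tag{11}$$

*Then $\bar V$ is constant.*

*Proof. Step 1: two elementary facts.* A bounded upper semicontinuous function $Z$ on an open box does not depend on the first coordinate if

(a) all tests have $\partial_1f=0$, or

(b) the first coordinate ranges over $\mathbb R$ and all tests have $\partial_1^2f\ge0$.

Both hypotheses pass to lines. Indeed, let $g$ be a test for $Z(\cdot,y')$ at $t_0$. Then $g(t)+(t-t_0)^4+N|y-y'|^2$ is, for large $N$, a test for $Z$ at points tending to $(t_0,y')$.

On a line suppose that $Z(t_0)<Z(t_1)$. After a reflection, $t_0<t_1$. For (a), take $t_2>t_1$ and $g$ with

$$g'>0,\qquad g(t_1)-g(t_0)<Z(t_1)-Z(t_0),\qquad g(t_2)-g(t_1)>\sup Z-\inf Z.$$

Then $Z-g$ has an interior maximum on $[t_0,t_2]$, a contradiction. For (b), take $g(t)=\varepsilon\log(1+t-t_0)$ with $\varepsilon$ small. Then $Z-g$ has an interior maximum on $[t_0,\infty)$, although $g''<0$.

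*Step 2: basins.* Applying (a) in flow boxes shows that $\bar V$ is invariant under the flow of $X$.

A local maximum of $p$ is a sink of $X$ with linearization $aD^2p$. By (G1) its eigenvalues $-\lambda_i$ are distinct, say $0<\lambda_1<\dots<\lambda_n$. They satisfy no relation $\lambda_i=\sum_jq_j\lambda_j$ with integers $q_j\ge0$ and $\sum q_j\ge2$. Sternberg's theorem ([11], 1957) states that a smooth field is smoothly conjugate to its linear part near such a sink. Extending the conjugacy along the flow gives coordinates $y\in\mathbb R^n$ on the whole basin, in which the flow is $e^{-t\Lambda}y$ with $\Lambda=\operatorname{diag}(\lambda_i)$.

Suppose $\bar V$ depends only on $y_1,\dots,y_i$, which is true for $i=n$. Let $f(y_1,\dots,y_i)$ be a test at $y$. By invariance, $f_t=f(e^{t\Lambda}\cdot)$ is a test at $e^{-t\Lambda}y$. If $\tilde a$ denotes the diffusion matrix in the new coordinates, then

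$$-Ke^{-2\lambda_it}\le e^{-2\lambda_it}\,\mathcal L^\pi f_t(e^{-t\Lambda}y)\longrightarrow\tfrac12\tilde a_{ii}(0)\,\partial_i^2f(y)\qquad(t\to\infty).$$

Hence $\partial_i^2f(y)\ge0$, and by (b) $\bar V$ does not depend on $y_i$. By downward induction it is constant on the basin.

Every orbit of $X$ converges to a critical point. The stable manifolds of the critical points that are not local maxima have dimension less than $n$. So the finitely many basins cover an open set of full measure.

*Step 3: the constants agree.* We may assume $\bar V\ge0$. Let $S_t$ be the semigroup of $\mathcal L^\pi$, which has a smooth density. We claim that

$$\bar V\le S_t\bar V+Kt. \tag{12}$$

Take a smooth $g>\bar V$ and $\varepsilon>0$, and put $f(t,\cdot)=S_tg+(K+\varepsilon)t$. At a first time and point where $f$ touches $\bar V$ we would have $\partial_tf\le0$. But (11) gives $\partial_tf=\mathcal L^\pi f+K+\varepsilon>0$ there. Thus $f>\bar V$ for all $t$. Letting $\varepsilon\downarrow0$ and $g\downarrow\bar V$ proves (12).

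By (12), the smooth functions $Z_t=S_t\bar V$ satisfy $\mathcal L^\pi Z_t\ge-K$. Therefore

$$\int\Gamma(Z_t,Z_t)\,dx=\int Z_t^2\,(\mathcal L^\pi)^*1\,dx-2\int Z_t\,\mathcal L^\pi Z_t\,dx\le C$$

uniformly in $t$. As $t\to0$ we have $Z_t\to\bar V$ on the basins, so $\bar V$ belongs to the Sobolev space $H^1(\Omega)$.

The gradient of an $H^1$ function vanishes almost everywhere on each level set. Since $\bar V$ takes finitely many values off a null set, it equals one constant $c$ almost everywhere. Now (12) gives $\bar V\le c$ everywhere, and upper semicontinuity gives $\bar V\ge c$. ∎

## 5 Collapse on the Coarse Grids

Define the constant

$$V_\infty=\frac1\beta\min_{x\in\Omega}r^\pi(x).$$

It is the cost of being moved at once to the cheapest state and staying there. We treat vanishing and fixed sampling times separately.

**Vanishing sampling time.** Assume (G1), fix $\kappa\in(1,\infty)$, and take any sequence of levels with

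$$\tau\to0,\qquad h/\tau\to0,\qquad m\to\infty. \tag{13}$$

Let $F(v)$ be the fraction of letters of $v$ equal to $1$, and let $\psi:[0,1]\to[1,\kappa]$ be smooth. Lemma 2 applies to a fixed multiple of $\varphi=\psi\circ F$.

The letters of $\hat W$ are conditionally independent. Hence $F(\hat W)-p(z)$ and $\frac1m\sum_jH_{\hat u_j}f(z)-H_\pi f(z)$ are $O(m^{-1/2}+\tau^{1/2})$ in $L^2$. In (8) we now have

$$\nabla_{y_j}\Phi=\nabla p(y_j)\,\mathbb E\big[\psi(F_j+\tfrac1m)-\psi(F_j)\mid w\big],\qquad F_j=\tfrac1m\#\{i\ne j:\hat u_i=1\}.$$

So $m\,\mathbb E\nabla_{y_j}\Phi\to\psi'(p(z))\nabla p(z)$, uniformly in $j$ and $z$. Since $\sum_jj/m^2\to\frac12$, we obtain, uniformly in $z$,

$$\tau^{-1}\mathbb E_z[\psi(F(W))Y]\longrightarrow\Big(\psi(p)\,H_\pi f+\tfrac12\psi'(p)\,Xf\Big)(z). \tag{14}$$

We use the half-relaxed limit method of Barles, Souganidis ([12], 1991). Let $\bar V(x)$ be the upper limit of $V^\kappa(x')$ as $x'\to x$ along the sequence of levels. It is bounded and upper semicontinuous.

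Let $f$ be a test for $\bar V$ at $x_0$. Without changing its first two derivatives at $x_0$, we may assume that $f$ is smooth on $\Omega$ and that $\bar V-f$ has the strict global maximum $0$ at $x_0$. Let $V^\kappa-f$ attain its maximum $c$ over $\Omega_h$ at $x$. Along a subsequence, $x\to x_0$ and $c\to0$.

We have $V^\kappa\le f+c+Ch$ on $\Omega$, and $V^\kappa\ge f+c-Ch$ on $A(x)$. Inserting $\varphi=\psi\circ F$ in (5) gives

$$0\le\mathbb E^x[\psi(F(W))Y]+C(h+\tau|c|).$$

Divide by $\tau$ and use (14). At $x_0$ this yields

$$\psi(p)\,H_\pi f+\tfrac12\psi'(p)\,Xf\ge0.$$

We can take $\psi(p(x_0))=(1+\kappa)/2$ and give $\psi'(p(x_0))$ any real value. Consequently

$$Xf(x_0)=0,\qquad \mathcal L^\pi f(x_0)+r^\pi(x_0)\ge\beta\bar V(x_0). \tag{15}$$

By Lemma 6, $\bar V$ is constant. Constants are then tests at every point, and (15) gives $\bar V\le V_\infty$. By compactness of $\Omega$,

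$$\limsup\,\max V_{h,\tau,m}\le\limsup\,\max V^\kappa\le V_\infty. \tag{16}$$

In the other direction, (3) shows for every $\varphi$ with values in $[1,\kappa]$ that

$$\frac{\mathbb E^x[\varphi(W)\rho]}{\mathbb E^x\varphi(W)}\ge(1-e^{-\beta\tau})V_\infty-C\kappa\tau m^{-1/2}.$$

Evaluating (5) at a minimum point of $V^\kappa$ gives

$$V^\kappa\ge V_\infty-C\kappa m^{-1/2}. \tag{17}$$

**Fixed sampling time.** Now assume (G2), keep $h$ and $\tau$ fixed, and let $m\to\infty$. This is what happens to a given coarse grid when finer grids are added. Fix $x\in\Omega_h$ and $\eta>0$, and put $c=(1-e^{-\beta\tau})(V_\infty+\eta)$. We claim that

$$\min_vR^v(x)<c\quad\text{for all large }m. \tag{18}$$

Suppose this fails along a subsequence. The path $N(t)=\int_0^t1_{u(t')=1}\,dt'$, $t\le\tau$, is a function of the word. Hence

$$\mathbb E^x[\chi(N)(\rho-c)]\ge0$$

for every bounded continuous $\chi\ge0$ on $C[0,\tau]$.

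The laws of $\xi$ are tight, so along a further subsequence $\xi$ converges in law to some $\xi^*$. By (3), $\xi^*$ solves the martingale problem for $\mathcal L^\pi$, and $(N,\rho)$ converges jointly in law to

$$N^*(t)=\int_0^tp(\xi^*(t'))\,dt',\qquad \rho^*=\int_0^\tau e^{-\beta t}r^\pi(\xi^*(t))\,dt.$$

It follows that $\mathbb E[\rho^*\mid N^*]\ge c$ almost surely.

But $N^*$ determines $\xi^*$. Here we use that the quadratic variation of a noise-free observation carries further information, an idea known in filtering (Joannides, LeGland [13], 1997). Let $\mathcal N$ be the completed $\sigma$-field of $N^*$. The path $p(\xi^*)$ is the derivative of $N^*$, so it is $\mathcal N$-measurable. If $g$ is smooth and the path $g(\xi^*)$ is $\mathcal N$-measurable, then so is the covariation

$$\langle p(\xi^*),g(\xi^*)\rangle_t=\int_0^t(Xg)(\xi^*(t'))\,dt',$$

and hence so is the path $(Xg)(\xi^*)$. By induction this holds for all $X^ip$. By (G2) the map $(p,Xp,\dots,X^{2n}p)$ is a homeomorphism onto its image, so $\xi^*$ is $\mathcal N$-measurable.

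Thus $\rho^*\ge c$ almost surely. However, a nondegenerate diffusion stays in any uniform neighborhood of a continuous path from its starting point with positive probability (Stroock, Varadhan [14], 1972). A path that moves quickly to a minimum of $r^\pi$ and rests there has cost less than $c$. This contradiction proves (18).

There are finitely many cells, so (4) and (18) give $\max V_{h,\tau,m}\le c+e^{-\beta\tau}\max V_{h,\tau,m}$ for large $m$. Therefore

$$\limsup_{m\to\infty}\,\max V_{h,\tau,m}\le V_\infty. \tag{19}$$

Together the two cases give the main theorem.

**Theorem 7** *(a) Assume (G1) and let $1<\kappa<\infty$. Under (13), with no relation between $m$ and $\tau$, the regularized value functions $V^\kappa_{h,\tau,m}$ converge uniformly to $V_\infty$.*

*(b) Let $\pi$ be generic and let $(h_l,\tau_l)$ be a hierarchy. Then*

$$\limsup_{m\to\infty}\ \sup_l\ \max V_{h_l,\tau_l,m}\le V_\infty.$$

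*If the cost depends only on the state, then*

$$\lim_{m\to\infty}\ \sup_l\ \Big\|V_{h_l,\tau_l,m}-\frac{\min r}{\beta}\Big\|_\infty=0. \tag{20}$$

*Proof.* Part (a) is (16) together with (17). For (b), any sequence of pairs $(l,m)$ with $m\to\infty$ has a subsequence on which $l\to\infty$ or $l$ is constant. Apply (16) in the first case and (19) in the second. If $r=r(x)$, then $V_\infty=\min r/\beta$, which is also a lower bound for the solution of (4). ∎

Some condition on $\pi$ beyond being nonconstant is necessary. Take $n=2$, $\sigma=I$, $b=0$ and $s(x)=x$. If $\pi$ depends only on $x_1$ and $r$ only on $x_2$, the word is independent of the coordinate that matters, and $V_{h,\tau,m}$ does not depend on $m$.

## 6 An Example with Reversed Controls

Let $\Omega$ be the unit circle with angle $x$, let $U=\{+,-\}$, and take

$$b(x,\pm)=\pm\sin x,\qquad \sigma=1,\qquad r(x)=1-\cos x,\qquad \pi_+/\pi_-=e^{\gamma\cos x}.$$

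Here $\gamma>0$ and $2/\gamma$ is not an integer. The controller behaves reasonably: the further the state is from $0$, the more often it uses the restoring control $-$. Condition (G1) holds.

**The limit equations.** Equation (2), its analogue with a maximum, and equation (10) all have the form

$$\tfrac12f''+B(x,f')+r=\beta f,\qquad |B(x,q)|\le C|q|,\quad B(-x,-q)=B(x,q).$$

By uniqueness their solutions are even. So $f'$ vanishes at the ends of the half circle $I=\{\sin x>0\}$. We show that $f'>0$ on $I$.

If $f'<0$ on a maximal subinterval $(x_1,x_2)$ of $I$, then $f''(x_1)\le0\le f''(x_2)$. This gives $\beta f(x_1)\le r(x_1)<r(x_2)\le\beta f(x_2)$, which is impossible. Thus $f'\ge0$ on $I$. At a zero $x\in I$ of $f'$ we would have $f''(x)=0$, and the equation would give $f''(y)=-2r'(x)(y-x)+o(|y-x|)$. This would make $f'$ negative near $x$.

It follows that the constant control $-$ minimizes the cost and the constant control $+$ maximizes it. In position $j$ of (10), however, the drift of $+$ minus the drift of $-$ is

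$$(2-j\gamma)\sin x.$$

The minimizing word $v^*$ therefore has the letter $-$ for $j<2/\gamma$ and the letter $+$ afterwards. Its fraction of correct letters is $\theta=\min\{1,\lceil2/\gamma\rceil/m\}$. For any word $v$,

$$g(x,v):=G^vV_m(x)=\frac{|V_m'(x)\sin x|}{m}\sum_{j:\,v_j\ne v_j^*}|2-j\gamma|. \tag{21}$$

**The learned control.** Let $v(x)$ minimize (4). The *learned control* reads the cell $x_i$ at time $i\tau$ and plays the word $v(x_i)$. Fix $m$, and let $\tau\to0$ and $h/\tau\to0$. By (9), the error $e=V_{h,\tau,m}-V_m$ satisfies, uniformly on $\Omega_h$,

$$e(x)=\tau g(x,v(x))+e^{-\beta\tau}P^{v(x)}e(x)+o(\tau).$$

Iterate this identity and use $g\ge0$ and $e\to0$. For every $T$ we get

$$\tau\sum_{i\tau<T}g(x_i,v(x_i))\to0\quad\text{in probability}, \tag{22}$$

when the $x_i$ follow the learned transition probabilities. We transfer (22) to the real process by relative entropy.

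Let $z,z'$ lie in one cell, and let $\xi$ start at $z$ under a prescribed word $v$. The path $\xi(t)+(1-t/\tau)(z'-z)$ starts at $z'$ and has the same endpoint as $\xi$. Call its law $\mathbb Q$, and let $\mathbb O$ be the law under $v$ from $z'$. Their drifts differ by $O(h/\tau)$, so Girsanov's theorem gives $\mathrm{KL}(\mathbb Q\|\mathbb O)\le C\tau$.

The exploring process from $z'$, conditioned on $W=v$, has density $\Pi/\mathbb E_{\mathbb O}\Pi$ with respect to $\mathbb O$, where $\Pi=\prod_j\pi_{v_j}(s_j)$. Under both $\mathbb O$ and $\mathbb Q$, the mean and second moment of $s_j-z'$ are $O(\tau)$. By Taylor expansion, $\log\mathbb E_{\mathbb O}\Pi$ and $\mathbb E_{\mathbb Q}\log\Pi$ both equal $\sum_j\log\pi_{v_j}(z')+O(\tau)$. So $\mathbb Q$ also has relative entropy $O(\tau)$ with respect to the conditioned law.

Given the past cells, the real law of the next cell is a mixture over $z$, and the learned law is a mixture over $z'$. By convexity and the chain rule, the real cell sequence up to time $T$ has relative entropy at most $C(T+1)$ with respect to the learned one. Hence every event $E$ concerning this sequence satisfies

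$$\mathbb P_{\rm real}(E)\,\log\frac1{\mathbb P_{\rm learned}(E)}\le C(T+1)+\log2.$$

Thus (22) holds for the real process as well.

By (21), for each $\varepsilon>0$ we have $|\sin x|\,1_{v\ne v^*}\le\varepsilon+C_\varepsilon\,g(x,v)$. So the integral over $[0,T]$ of the absolute difference between the executed drift and the drift of $v^*$ tends to zero in probability. The rapidly repeated word $v^*$ has average drift $(1-2\theta)\sin x$. Gronwall's inequality gives convergence of the paths on $[0,T]$, and hence of the discounted costs.

Finally, $\theta\to0$ as $m\to\infty$. Theorem 3 and (16), applied along a diagonal sequence, show that $V_m\to0$. We have proved the following.

**Proposition 8** *In this example fix $m$ and let $\tau\to0$, $h/\tau\to0$. The true cost of the learned control converges to the cost of the diffusion with drift $(1-2\theta)\sin x$. As $m\to\infty$, this limit tends to the largest cost attainable by any control, while the predicted cost $V_m$ tends to $0$.*

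For $\gamma>2$, words of length two already cancel the whole effect of the control.

## 7 Discussion

The relation $h/\tau\to0$ does not make multi-grid observation consistent under feedback exploration. The finest grid still approximates the correct equation. A grid with word length $m$ approximates (10). For generic policies and state-dependent costs, grids with long words report nearly the smallest conceivable cost at every state. This is not caused by scarce data, and Theorem 7(a) shows that on fine grids even a slight reweighting of the logged words produces a constant value function. The effect is absent if the policy ignores the state. It is also absent if each word is drawn in full at the start of the interval over which it is counted.

We have not obtained a rate in Theorem 7. For control-dependent costs and the unregularized equation (4), we have proved only the upper bound as $m\to\infty$. Reflecting boundaries, discontinuous policies such as $\varepsilon$-greedy exploration, and the effect on the convergence of the multi-grid cycle are not treated here.
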